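# A Short Analysis of the Kuroki–Matsui Algorithm for the Multidimensional Assignment Problem Minimizing the Sum of Squared Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $k\ge 2$ sets of $n$ points in $\mathbb{Q}^d$, we wish to partition the points into $n$ clusters, each with one point from every set, so that the sum of squared Euclidean distances within clusters is smallest. Kuroki and Matsui proved that a randomized rounding of their second-order cone programming relaxation has expected cost at most $5/2-3/k$ times the optimum.

We give a short proof of this theorem. We write the cost of a cluster in two ways. The variance of the rounding enters the two expectations with opposite signs, and so it can be eliminated. For the same algorithm, this argument gives the ratio $2-1/(k-1)$, which equals $5/2-3/k$ for $k=2,3$ and is smaller for every $k\ge4$.

**Key words:** multidimensional assignment problem, approximation algorithm, second-order cone programming, randomized rounding, variance

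## 1. Introduction

Fix $k\ge2$ and a family $\mathcal F=\{V_1,\dots,V_k\}$ of disjoint vertex sets of size $n$. Let $G=(V_1,\dots,V_k;E)$ be the complete $k$-partite graph on these sets. Each vertex $v$ has a position $\boldsymbol v\in\mathbb Q^d$, and each edge $\{u,v\}$ has weight $w(u,v)=\|\boldsymbol u-\boldsymbol v\|^2$. The weight $w(Q)$ of a clique $Q$ is the total weight of its edges. An *assignment* is a partition of the vertices into $n$ cliques of size $k$, and its weight is the sum of their weights. The problem is to find an assignment of least weight. We denote this least weight by $z^{**}$.

Kuroki and Matsui [4] showed that the problem is NP-hard for $k=3$ and $d\ge2$. Their main theorem [4, Theorem 3] states that a randomized algorithm, recalled below as Algorithm 2, returns an assignment of expected weight at most $(5/2-3/k)z^{**}$. Their proof writes the expectation as a quadratic polynomial in the fractional solution and splits edge weights by the law of cosines. It then rearranges the resulting multiple sums, bounds each inner product by a squared distance, and regroups the terms to match the constraints of the relaxation.

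This paper replaces that calculation with one identity for the weight of a clique and the additivity of variance. The algorithm is unchanged, and the ratio improves to $2-1/(k-1)$. The only outside result needed for the bound is the Birkhoff–von Neumann theorem, which serves to define the rounding.

The first guarantee for the problem comes from Bandelt, Crama and Spieksma [2]. Their hub heuristic selects one set of $\mathcal F$, the *hub*, and matches every other set to it optimally. As noted in [4], their analysis gives the ratio $4-6/k$ for a random hub. In the language of multi-marginal optimal transport, von Lindheim [5, Theorem 3.4] proved that a random hub gives the expected ratio $2$. His short argument concerns a different algorithm from that of [4], and it reaches $5/2-3/k$ only when $k\ge6$. Wang and Xie [7] used the variance of a sampled centroid to obtain an approximation scheme for discrete Wasserstein barycenters. In that problem the mass of a point may be split, so the output need not be an assignment.

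Our proof borrows from several sources. The relaxation, the rounding and the final averaging over hubs are taken from [4]. One of our two estimates is the centroid bound used in [5], except that we keep part of the squared term discarded there. The other compares independent rounding with a convex quadratic relaxation, a device familiar from Skutella's work on scheduling [6]. Our contribution is the observation that the variance lost in one estimate is gained in the other.

## 2. Formulations and Relaxations

This section recalls the two programs of [4] that the theorem refers to. For $U\in\mathcal F$, let $\delta(U)$ be the set of edges with an endpoint in $U$. For $\boldsymbol x\in\mathbb R^E$, we write $x(u,v)=x(v,u)$ for the entry at $\{u,v\}$, and $\boldsymbol w^\top\boldsymbol x=\sum_{e\in E}w(e)x(e)$.

### 2.1. Integer Linear Programming

The program ILP minimizes $\boldsymbol w^\top\boldsymbol x$ over the vectors $\boldsymbol x\in\{0,1\}^E$ that satisfy

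$$
\sum_{v\in V}x(u,v)=1\qquad(V\in\mathcal F,\ u\notin V)\tag{1}
$$

and $x(e_1)\ge x(e_2)+x(e_3)-1$ whenever $e_1,e_2,e_3$ form a triangle.

The *characteristic vector* of an assignment is $1$ on the edges inside its cliques and $0$ elsewhere. It satisfies (1), since each clique meets each $V$ once. It satisfies the triangle constraints, since two adjacent edges of value $1$ lie in the same clique. Thus it is feasible for ILP, and its objective value is the weight of the assignment.

### 2.2. Second-Order Cone Programming Relaxation

For $\boldsymbol x\in\mathbb R^E$, $V\in\mathcal F$ and $u\notin V$, put $\boldsymbol c_{\boldsymbol x}(u,V)=\sum_{v\in V}x(u,v)\boldsymbol v$. For $U\in\mathcal F$, define

$$
S_U(\boldsymbol x)=\sum_{e\in\delta(U)}w(e)x(e),\qquad
R_U(\boldsymbol x)=\sum_{u\in U}\ \sum_{\{V,V'\}\in\binom{\mathcal F\setminus\{U\}}{2}}\|\boldsymbol c_{\boldsymbol x}(u,V)-\boldsymbol c_{\boldsymbol x}(u,V')\|^2 .
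$$

In this notation, the relaxation of Kuroki and Matsui reads

$$
\begin{aligned}
\text{SOCPR: min. }\ & z\\
\text{s. t. }\ & z\ge \boldsymbol w^\top\boldsymbol x,\\
& z\ge S_U(\boldsymbol x)+R_U(\boldsymbol x)\qquad(U\in\mathcal F),\\
& \boldsymbol x\ge\boldsymbol 0\ \text{ and (1)}.
\end{aligned}
$$

If $\boldsymbol x$ is the characteristic vector of an assignment, then $\boldsymbol c_{\boldsymbol x}(u,V)$ is the position of the vertex of $V$ in the clique of $u$. In that case $S_U(\boldsymbol x)$ is the weight of the clique edges that meet $U$, and $R_U(\boldsymbol x)$ is the weight of the other clique edges. All the lower bounds on $z$ then equal the weight of the assignment. Hence the optimal value $z^*$ of SOCPR satisfies

$$
0\le z^*\le z^{**}.\tag{2}
$$

## 3. Randomized Approximation Algorithm

The Birkhoff–von Neumann theorem [3] states that a non-negative square matrix whose row and column sums all equal $1$ is a convex combination of permutation matrices. When $\boldsymbol x\ge\boldsymbol 0$ satisfies (1), it applies to $(x(u,v))_{u\in U,v\in V}$ for any distinct $U,V\in\mathcal F$. The rounding and the algorithm of [4] can therefore be stated as follows.

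**Procedure 1.**

**Input:** A vector $\boldsymbol x\ge\boldsymbol 0$ satisfying (1), and a hub $U\in\mathcal F$.
**Output:** An assignment $\{Q(u)\mid u\in U\}$.

**Step 1:** For each $V\in\mathcal F\setminus\{U\}$, decompose $(x(u,v))_{u\in U,v\in V}$ into a convex combination of permutation matrices.

**Step 2:** Independently for each such $V$, draw a perfect matching between $U$ and $V$, using the coefficients of the decomposition as probabilities.

**Step 3:** For each $u\in U$, let $Q(u)$ consist of $u$ and its $k-1$ partners in these matchings.

By construction, $u\in U$ is matched to $v\notin U$ with probability $x(u,v)$.

**Algorithm 2.**

**Input:** The sets $V_1,\dots,V_k$ and the positions of their vertices.
**Output:** A vector $\boldsymbol X\in\{0,1\}^E$.

**Step 1:** Compute a minimizer $(z^*,\boldsymbol x^*)$ of SOCPR.

**Step 2:** Draw the hub $U$ uniformly from $\mathcal F$.

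**Step 3:** Run Procedure 1 on $\boldsymbol x^*$ and $U$, and return the characteristic vector $\boldsymbol X$ of the resulting assignment.

The next statement contains [4, Theorem 3].

**Theorem 3.** *Let $k\ge2$, let $V_1,\dots,V_k$ be sets of $n$ points in $\mathbb Q^d$, and let the edge weights be the squared Euclidean distances. Then the output $\boldsymbol X$ of Algorithm 2 is feasible for ILP, and*

$$
\mathrm E[\boldsymbol w^\top\boldsymbol X]\ \le\ \Big(2-\frac1{k-1}\Big)z^*\ \le\ \Big(\frac52-\frac3k\Big)z^{**}.
$$

**Proof.** Feasibility was checked in Section 2.1. For a random vector $Y$, write $\operatorname{Var}Y=\mathrm E\|Y\|^2-\|\mathrm EY\|^2$. This is the sum of the variances of the coordinates, so variances add when independent vectors are added or subtracted.

Condition on the hub $U$, and fix $u\in U$. Let $Y_1,\dots,Y_{k-1}$ be the vectors from $\boldsymbol u$ to its partners. They are independent, and the vector to the partner in $V$ has mean $\boldsymbol c_{\boldsymbol x^*}(u,V)-\boldsymbol u$. Expanding squares gives two expressions for the weight of the clique:

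$$
w(Q(u))\ =\ \sum_i\|Y_i\|^2+\sum_{i<j}\|Y_i-Y_j\|^2\ =\ k\sum_i\|Y_i\|^2-\Big\|\sum_iY_i\Big\|^2.\tag{3}
$$

Put $t(u)=\sum_i\operatorname{Var}Y_i$. Since variances add and each index lies in $k-2$ pairs,

$$
\mathrm E\sum_{i<j}\|Y_i-Y_j\|^2=\sum_{i<j}\|\mathrm EY_i-\mathrm EY_j\|^2+(k-2)\,t(u),
\qquad
\mathrm E\Big\|\sum_iY_i\Big\|^2\ge t(u).
$$

Now take expectations in (3) and sum over $u\in U$. The terms $\mathrm E\|Y_i\|^2$ add up to $S_U(\boldsymbol x^*)$, and the terms $\|\mathrm EY_i-\mathrm EY_j\|^2$ add up to $R_U(\boldsymbol x^*)$. With $T_U=\sum_{u\in U}t(u)$, the two expressions in (3) give

$$
\mathrm E[\boldsymbol w^\top\boldsymbol X\mid U]\ =\ S_U(\boldsymbol x^*)+R_U(\boldsymbol x^*)+(k-2)T_U\ \le\ z^*+(k-2)T_U,\tag{4}
$$

$$
\mathrm E[\boldsymbol w^\top\boldsymbol X\mid U]\ \le\ kS_U(\boldsymbol x^*)-T_U.\tag{5}
$$

Adding $k-2$ times (5) to (4) eliminates the variance:

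$$
(k-1)\,\mathrm E[\boldsymbol w^\top\boldsymbol X\mid U]\ \le\ z^*+(k-2)\,kS_U(\boldsymbol x^*).
$$

Every edge lies in $\delta(U)$ for exactly two hubs $U$. Hence the average of $kS_U(\boldsymbol x^*)$ over the $k$ hubs is $2\boldsymbol w^\top\boldsymbol x^*\le2z^*$, and

$$
(k-1)\,\mathrm E[\boldsymbol w^\top\boldsymbol X]\le(2k-3)z^*.
$$

This is the first inequality of the theorem. The second follows from (2), because for every integer $k\ge2$,

$$
\Big(\frac52-\frac3k\Big)-\Big(2-\frac1{k-1}\Big)=\frac{(k-2)(k-3)}{2k(k-1)}\ge0.\qquad\square
$$

The proof of the first inequality uses only the feasibility of $(z^*,\boldsymbol x^*)$. This matters because interior point methods solve second-order cone programs only to a prescribed accuracy [1]. If Step 1 of Algorithm 2 returns a feasible solution of value at most $z^*+\epsilon$, the expected weight is at most $(2-1/(k-1))(z^{**}+\epsilon)$.
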